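# The Exact Power Limit of Distance-Based Phylogenetic Association Analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Microbiome association studies commonly reduce the sequencing data to a matrix of pairwise distances. Several statistics computed from this matrix have little power against sparse or nonlinear association in high dimensions, but this does not tell us whether the statistics or the matrix are at fault. This paper determines the largest asymptotic power that any test can extract from the matrix. Consider an additive distance on $p$ independent features and an outcome that depends in an arbitrary way on a few of them. With $n$ subjects, the limit is $\Phi(n\eta/\sqrt2-z_\alpha)$, where $\eta^2$ is the fraction of the variance of one doubly centred distance that is explained by the two outcomes. A permutation test attains the limit. It follows that every distance-based test needs at least of order $p^{1/2}$ subjects in problems where clade-wise rank tests need of order $\log p$. The result extends to nearly additive distances, including weighted UniFrac for Dirichlet compositions on trees with a short backbone. A bound of nearly the same order holds for every tree and every dissimilarity of finite precision.

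*Some key words*: Beta diversity; Distance matrix; Entropy; Phylogenetic tree; Power envelope.

## 1. INTRODUCTION

A microbiome study records thousands of taxa on each subject and asks whether they are related to an outcome. The standard analysis first computes a dissimilarity, such as UniFrac or Bray–Curtis, between every two subjects (Lozupone et al., 2007; Evans & Matsen, 2012). The resulting matrix is then compared with the outcome by a Mantel test, PERMANOVA or a kernel method (Mantel, 1967; Anderson, 2001; Zhao et al., 2015).

Wang et al. (2024) proposed replacing this analysis by rank correlations computed clade by clade. Their motivation was that distance-based statistics mainly detect linear association when the dimension is large. El Karoui (2010), Zhu et al. (2020), Han & Shen (2021) and Yan & Zhang (2023) describe this phenomenon for Euclidean distances and radial kernels. Statistics based on coordinatewise distances also respond to marginal nonlinear effects (Chakraborty & Zhang, 2021; Zhu & Shao, 2021). Wang et al. (2021) explained the weakness of PERMANOVA against sparse phylogenetic signals, and Shi et al. (2021) studied the distribution of its statistic.

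These results concern particular statistics or the spectrum. They leave open whether a better use of the same matrix, through neighbour graphs, ordination or a trained classifier, could recover the signal. One might try to settle this by showing that the whole matrix is close to a Gaussian matrix. For Euclidean distances, however, that approximation holds only when $n^3\ll p$ (Bubeck et al., 2016; Bubeck & Ganguly, 2018). Association with one feature first becomes visible at $n\asymp p^{1/2}$, where the approximation is false.

We find the exact power envelope of all tests based on the matrix. Although the matrix is far from Gaussian, it is as informative about the outcome as $n(n-1)/2$ independent Gaussian observations. We first prove this for additive distances, observed without rounding or noise. We then treat unequal branch lengths, zero inflation and compositional normalization.

The proof keeps an account of information. An entropy bound limits how much the matrix can say about the features, summed over features. Linear statistics of the matrix already use up that amount, apart from a remainder that is $o(1)$ per feature. Nothing is then left for any other statistic. This argument needs the divergence of the matrix from Gaussianity to be only $o(p)$, rather than $o(1)$.

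## 2. MODEL AND DISTANCE-BASED ASSOCIATION ANALYSIS

### 2.1. *Model and Notation*

The microbial profile of a subject is generated from independent blocks $Z=(Z_1,\ldots,Z_p)$. A block may be one feature or a whole clade with arbitrary internal dependence. A Dirichlet composition has this form, since it is obtained by normalizing independent gamma variables. Blocks and outcomes take values in standard Borel spaces.

Let $(Z^{(i)},Y_i)$, $i=1,\ldots,n$, be independent copies of $(Z,Y)$, and write $\boldsymbol Y=(Y_1,\ldots,Y_n)$. For a symmetric dissimilarity $d$, the distance matrix is
$$D=\{d(Z^{(i)},Z^{(j)})\}_{i<j}\in\mathbb R^N,\qquad N=n(n-1)/2 .$$
The outcome is *driven by* a set of blocks if its conditional law given $Z$ depends only on those blocks. That law is otherwise unrestricted and may change with $p$.

Let $\mathbb P_1$ be the law of the data, and let $\mathbb P_0$ be the law with the same marginals under which $Z\perp Y$. For fixed $\alpha\in(0,1)$, the power envelope is
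$$\beta_\alpha(D)=\sup\{\mathbb E_1\phi:\ \mathbb E_0\phi\le\alpha\},$$
where the supremum is over all randomized tests $\phi(D,\boldsymbol Y)$. These tests may use full knowledge of both laws. Limits are taken as $p\to\infty$, and $K\ge2$ is a fixed constant. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2. *Distance-Based Association Analysis*

We begin with a rough bound that uses no property of the dissimilarity. Its proof is a familiar argument from testing under communication constraints; compare Shamir (2014) and Sahasranand & Tyagi (2021).

**PROPOSITION 1.** *Let $D$ be any possibly randomized function of the profiles, each of whose $N$ entries takes at most $2^b$ values. There are numbers $\delta_1,\ldots,\delta_p\ge0$, with average at most $n(b/p)^{1/2}/2$, such that $\beta_\alpha(D)\le\alpha+\delta_e$ for every outcome driven by block $e$.*

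Proposition 1 applies to every tree, and it allows read counts to be drawn before the distances are computed. It does not distinguish one distance or one kind of association from another, and it is empty for exact real-valued distances. The following sections resolve these points.

## 3. POWER LIMIT FOR ADDITIVE DISTANCES

### 3.1. *The Correlation Ratio of a Distance*

Let $(Z',Y')$ be an independent copy of $(Z,Y)$. The doubly centred version of a function of two arguments is
$$\tilde d(z,z')=d(z,z')-\mathbb E\,d(z,Z')-\mathbb E\,d(Z,z')+\mathbb E\,d(Z,Z').$$
A function is *degenerate* if it equals its doubly centred version.

**DEFINITION 1.** *The correlation ratio $\eta\ge0$ of $d$ with respect to $Y$ is given by*
$$\mu(y,y')=\mathbb E_1\{\tilde d(Z,Z')\mid Y=y,Y'=y'\},\qquad \eta^2=\frac{\mathbb E\,\mu(Y,Y')^2}{\mathbb E\,\tilde d(Z,Z')^2}.$$

### 3.2. *A Distance-Based Independence Test*

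Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of the arrays $(c_i+c_j)_{i<j}$. This is the U-centring of Székely & Rizzo (2014). With $\boldsymbol\mu=\{\mu(Y_i,Y_j)\}_{i<j}$, define the Mantel-type statistic
$$T=\langle a,D\rangle,\qquad a=\Pi\boldsymbol\mu/\|\Pi\boldsymbol\mu\|,$$
where $a=0$ if the denominator vanishes. We reject for large $T$ and calibrate over all permutations of the outcomes.

For a binary outcome, $T$ is proportional to the unbiased two-sample energy statistic. With equal group sizes and a distance of negative type, the test is PERMANOVA applied to $d^{1/2}$.

### 3.3. *Power Analysis for All Distance-Based Tests*

A function on $[0,1]^2$ is *regular with constant $L$* if it is continuous, is twice continuously differentiable outside at most $L$ lines, and is bounded by $L$ together with its first and second derivatives.

**THEOREM 1.** *Let $Z_1,\ldots,Z_p$ be independent and uniform on $[0,1]$, and let $d(z,z')=\sum_e f(z_e,z'_e)$ for a fixed symmetric regular $f$ with $\tilde f\ne0$. Suppose that $Y$ is driven by $s$ features, that $s^5n^3\le p^{2-\epsilon}$ for some $\epsilon>0$, and that $n\eta/\sqrt2\to\lambda\in[0,\infty)$. Then*
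$$\beta_\alpha(D)\to\Phi(\lambda-z_\alpha).\tag{1}$$
*If $\lambda>0$, the power of the permutation test based on $T$ converges to the same limit.*

Uniformity is only a normalization. The abundances may be $A_e=Q(Z_e)$ for any strictly increasing $Q\in C^2[0,1]$, with $Q$ absorbed into $f$. We give three consequences for fixed $s$.

*Euclidean distance.* For squared differences,
$$\mu(y,y')=-2\sum_e\{\mathbb E(A_e\mid y)-\mathbb EA_e\}\{\mathbb E(A_e\mid y')-\mathbb EA_e\}.$$
If the conditional means do not depend on the outcome, no test based on the Euclidean matrix has nontrivial power for $n\le p^{2/3-\epsilon}$. This holds even when $Y$ is a deterministic function of one feature. The weakness that motivated Wang et al. (2024) is therefore a property of the matrix itself.

*Manhattan distance.* For absolute differences,
$$\mu(y,y')=-2\sum_e\int\{F_e(t\mid y)-F(t)\}\{F_e(t\mid y')-F(t)\}\,dt,$$
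where $F_e(\cdot\mid y)$ and $F$ are the conditional and marginal distribution functions of $A_e$. Thus $\eta=0$ exactly when each feature is marginally independent of $Y$. Every fixed marginal association becomes detectable at $n\asymp p^{1/2}$. Pure interactions remain invisible throughout the range of the theorem. For two groups, the energy test is asymptotically most powerful among all distance-based tests.

*The cost of sparsity.* If $s=1$, then $\eta\le R^2p^{-1/2}$ for every $f$, where $R$ is the maximal correlation between the feature and $Y$. Indeed, $\mu$ is obtained from $\tilde f$ by applying an operator of norm $R$ in each argument. As an example, take uniform features, Manhattan distance and $Y=\mathbf I(Z_1>1/2)$. Then $n\eta/\sqrt2=n(45/p)^{1/2}/12$, and power $0.8$ at level $0.05$ requires about $4.4p^{1/2}$ subjects. The maximum of feature-wise rank correlations needs $O(\log p)$ subjects, by Hoeffding's inequality and a union bound.

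## 4. POWER LIMIT FOR PHYLOGENETIC DISTANCES

### 4.1. *Nearly Additive Distances*

Phylogenetic distances have unequal weights, and normalization couples the blocks. We therefore assume only that, after rescaling,
$$d(z,z')=g(z)+g(z')+\sum_{e=1}^p k_e(z_e,z_e')+r(z,z'),\tag{2}$$
where $k_e$ and $r$ are symmetric and degenerate, and
$$\sum_e\mathbb Ek_e^2=1,\quad \mathbb Ek_e^2\le\frac Kp,\quad |k_e|\le\frac{K\log^Kp}{p^{1/2}},\quad \operatorname{var}g(Z)\le p^K,\quad \rho^2:=\mathbb Er^2\to0.\tag{3}$$

These conditions alone cannot give (1) for exact distances. Take binary features on a star tree whose branch lengths are linearly independent over the rationals. One exact distance then reveals on which features two subjects differ. Some imprecision in the distances, or some continuity in the data, is necessary.

The continuity condition is as follows. Each block has the form $Z_e=(B_e,W_e)$, where $B_e$ is uniform on $[0,1]$ and independent of $W_e$. With $W=(W_1,\ldots,W_p)$,
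$$d(Z,Z')=d_0(W,W')+p^{-1/2}\sum_{e=1}^p f_e(B_e,B'_e;W,W').\tag{4}$$
We say that (4) *holds regularly* if, for $(W,W')$ outside a set of probability $p^{-3}$, every $f_e(\cdot,\cdot\,;W,W')$ is regular with constant $K\log^Kp$, and at least $p/K$ of them satisfy $\iint\tilde f_e^2\ge1/K$. The condition permits zero inflation, because $W_e$ can record whether a taxon is present.

**THEOREM 2.** *Assume (2), (3) and $n=O(p^{1/2})$. Suppose that one of the following holds.*

*(i) The matrix is observed as $D+\tau G$, where $G$ is an independent standard Gaussian array, $\tau\to0$, $\tau\ge p^{-1/5}$ and $\rho/\tau\to0$.*

*(ii) The matrix is observed exactly, and (4) holds regularly.*

*Then there is an exceptional set of $o(p)$ blocks, not depending on the outcome model, with the following property. If $Y$ is driven by a block outside this set and $n\eta/\sqrt2\to\lambda$, both conclusions of Theorem 1 hold for the observed matrix.*

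Case (i) needs no smoothness, so it includes count data and presence–absence data. Its noise is a vanishing fraction of the spread of the distances.

### 4.2. *Weighted UniFrac*

Let the leaf abundances $A_v$ be independent standard exponential variables. Their normalized values follow the flat Dirichlet law, which is the baseline composition in the simulations of Wang et al. (2024). Weighted UniFrac is
$$d=\sum_\ell L_\ell|P_\ell-P'_\ell|,$$
where $L_\ell$ is the length of edge $\ell$ and $P_\ell$ is the relative abundance below it.

Suppose that every internal node has at least two children. Partition the leaves into $p$ clades with at most $K$ leaves each, and suppose that at least $p/K$ clades have two or more leaves. Edges within clades, including their stems, have length at most $K$. Leaf edges have length at least $1/K$. The remaining edges form the *backbone*, whose topology is arbitrary and whose height is denoted by $h_p$. Block $e$ consists of the $A_v$ in clade $e$.

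**THEOREM 3.** *Let $D$ be the exact weighted UniFrac matrix. In each case below, the conclusion holds for all outcomes driven by one clade outside an exceptional set of $o(p)$ clades.*

*(i) If $h_p\le p^K$ and $n^2\log p=o(p)$, then $\beta_\alpha(D)\to\alpha$.*

*(ii) If $h_p\to0$, $n=O(p^{1/2})$ and $n\eta/\sqrt2\to\lambda$, then both conclusions of Theorem 1 hold.*

Part (ii) includes Bray–Curtis dissimilarity between relative abundances. It is the case of a star tree whose leaves are grouped by stems of length zero.

### 4.3. *Practical Consideration for Distance-Based Tests*

The theorems separate two sources of lost power. A test that is linear in $Y$ may use the wrong weights, and this can be repaired without changing the distance. The loss described by (1) cannot be repaired by any test. In the models studied here, escaping it requires returning to the individual clades, as the maximum test of Wang et al. (2024) does.

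The scope has limits. The blocks are independent, the signal is sparse and no confounders are present. The exact constant for UniFrac is proved only for short backbones. We do not claim that the exponent $2/3$ in Theorem 1 is optimal.

## SUPPLEMENTARY MATERIAL

### S1. *Notation and Proof of Proposition 1*

The symbol $\tilde O$ hides powers of $\log p$. The vectors $G,G_0,G_1,\ldots$ are standard Gaussian and independent of everything else. Let $\boldsymbol Z_e=(Z_{1e},\ldots,Z_{ne})$ be the column of values of block $e$. Let $\boldsymbol Z_E$ collect the columns in a set $E$, and let $\boldsymbol Z$ collect all columns.

We write $h$ for differential entropy and $I$ for mutual information under $\mathbb P_1$. Let $\Delta(V)$ be the Kullback–Leibler divergence of $V$ from the Gaussian with the same mean and covariance. Equivalently, it is the entropy of that Gaussian minus $h(V)$.

If $V$ is computed from the profiles and independent noise, the divergence of the law of $(V,\boldsymbol Y)$ under $\mathbb P_1$ from its law under $\mathbb P_0$ is $I(\boldsymbol Y;V)$.

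*Proof of Proposition 1.* For an outcome driven by block $e$, we have $I(\boldsymbol Y;D)\le I(\boldsymbol Z_e;D)$. Independence of the columns gives
$$\sum_eI(\boldsymbol Z_e;D)\le I(\boldsymbol Z;D),\tag{S1}$$
and the right side is at most $Nb\log2$. Take $\delta_e=\{I(\boldsymbol Z_e;D)/2\}^{1/2}$ and apply the inequalities of Pinsker and Jensen. ∎

### S2. *The Information Budget*

In this section there are $m$ independent blocks with symmetric degenerate kernels $k_e$. Put $\sigma_e^2=\mathbb Ek_e^2$ and assume
$$\sum_e\sigma_e^2=1,\qquad \sigma_e^2\le K/m,\qquad |k_e|\le\kappa,\qquad n\kappa^2\to0.$$
In particular $m\kappa^2\ge1$. Define $X_e=\{k_e(Z_{ie},Z_{je})\}_{i<j}$, $X_E=\sum_{e\in E}X_e$ and $X=\sum_eX_e$. By degeneracy, $X_e$ has mean zero and covariance $\sigma_e^2I_N$.

Martingale differences satisfy $\|\sum_i\zeta_i\|_q^2\le(q-1)\sum_i\|\zeta_i\|_q^2$ for $q\ge2$ (Rio, 2009). Applying this to the sum over $j$, and then to the sum over $i<j$, gives
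$$\|\langle x,X_e\rangle\|_q\le(q-1)\kappa\|x\|\qquad(x\in\mathbb R^N).\tag{S2}$$
Expanding the exponential shows that, when $\kappa\|x\|$ is below a small absolute constant,
$$\log\mathbb E\exp\langle x,X_e\rangle\le\sigma_e^2\|x\|^2/2+C\kappa^3\|x\|^3.\tag{S3}$$

For an outcome driven by block $e$, set
$$\boldsymbol\mu_0=\mathbb E_1(X_e\mid\boldsymbol Y),\qquad \eta_0^2=\mathbb E\|\boldsymbol\mu_0\|^2/N.$$
Partition the blocks into $J$ groups of size at most $2m/J$, where $4K\le J\le m$, and order each group. Let $\boldsymbol Z_{<e}$ denote the columns preceding $e$ in its own group. Since $\boldsymbol Y\perp\boldsymbol Z_{<e}$, we always have $I(\boldsymbol Y;V)\le I(\boldsymbol Y;V\mid\boldsymbol Z_{<e})$.

**LEMMA 1.** *Let $M=X+\tau G$ with $0<\tau\le1$. There are numbers $\delta_e\ge0$, not depending on the outcome model, such that every outcome driven by block $e$ satisfies*
$$I(\boldsymbol Y;M\mid\boldsymbol Z_{<e})\le\frac{N\eta_0^2}{2(1-2K/J)}+\delta_e.$$
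*Moreover, with $E$ running over the groups,*
$$\sum_e\delta_e\le Cm^2\kappa^6n^3+\sum_E\Delta(M-X_E).$$

*Proof.* Let $M_e$ be $M$ minus the arrays $X_{e'}$ that precede $e$ in its group. Its covariance is $w_eI_N$, where $w_e-\sigma_e^2\ge1-2K/J\ge1/2$. Because $\boldsymbol Y$ and $M_e$ are conditionally independent given $\boldsymbol Z_e$,
$$I(\boldsymbol Y;M\mid\boldsymbol Z_{<e})=I(\boldsymbol Y;M_e)=I(\boldsymbol Z_e;M_e)-I(\boldsymbol Z_e;M_e\mid\boldsymbol Y).\tag{S4}$$

We first bound the last term from below. Put $\xi=X_e-\boldsymbol\mu_0$ and $x=\xi/w_e$, so every entry of $x$ is at most $4\kappa$ in absolute value. Fix $(\boldsymbol Z_e,\boldsymbol Y)$. Use the Donsker–Varadhan inequality with the function $\langle x,M_e-\boldsymbol\mu_0\rangle$. It shows that the divergence of the law of $M_e$ given $(\boldsymbol Z_e,\boldsymbol Y)$ from its law given $\boldsymbol Y$ is at least
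$$\frac{\|\xi\|^2}{w_e}-\log\mathbb E\exp\langle x,\xi'\rangle-\log\mathbb E\exp\langle x,M_e-X_e\rangle .$$
Here $x$ is held fixed and $\xi'$ is a fresh draw of $\xi$ given $\boldsymbol Y$.

The subjects are independent given $\boldsymbol Y$, and changing one subject changes $\langle x,\xi'\rangle$ by at most $8n\kappa^2$. By the bounded differences inequality, the first logarithm is at most $8n^3\kappa^4$. By (S3), the second is at most $w_e\|x\|^2/2+Cm\kappa^6n^3$. Also $\mathbb E\|\xi\|^2=N(\sigma_e^2-\eta_0^2)$. Hence
$$I(\boldsymbol Z_e;M_e\mid\boldsymbol Y)\ge\frac{N(\sigma_e^2-\eta_0^2)}{2w_e}-\varepsilon,\qquad\varepsilon=Cm\kappa^6n^3.$$

Define
$$\delta_e=I(\boldsymbol Z_e;M_e)-\frac{N\sigma_e^2}{2w_e}+\varepsilon .$$
Then (S4) is at most $N\eta_0^2/(2w_e)+\delta_e$, which is the first assertion. Taking $Y$ constant shows that $\delta_e\ge0$.

The quantities $I(\boldsymbol Z_e;M_e)=h(M_e)-h(M_e-X_e)$ telescope within a group. Since the Gaussian maximizes entropy for a given covariance,
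$$\sum_{e\in E}I(\boldsymbol Z_e;M_e)=h(M)-h(M-X_E)\le\frac N2\sum_{e\in E}\log\frac{w_e}{w_e-\sigma_e^2}+\Delta(M-X_E).$$
Each logarithm is at most $\sigma_e^2/w_e+C\kappa^4$, and $N\kappa^4\le m\kappa^6n^3$. Summing over groups completes the proof. ∎

The chain rule also accounts for additional observations. If $U$ and $V$ are computed from the profiles and independent noise, then
$$I(\boldsymbol Y;V,U\mid\boldsymbol Z_{<e})\le I(\boldsymbol Y;V\mid\boldsymbol Z_{<e})+\gamma_e,\qquad\sum_{e\in E}\gamma_e=I(\boldsymbol Z_E;U\mid V),\tag{S5}$$
where $\gamma_e=I(\boldsymbol Z_e;U\mid V,\boldsymbol Z_{<e})\ge0$ does not depend on the outcome model.

### S3. *Entropy and Smoothness of the Matrix*

Let $S$ be a bounded centred random vector, let $\Sigma\succeq cI$, and put $V_u=S+u^{1/2}G$. The relative de Bruijn identity (Verdú, 2010) gives
$$\mathrm{KL}\{V_{\tau^2}\,\|\,\mathcal N(0,\Sigma+\tau^2I)\}=\frac12\int_{\tau^2}^\infty\mathbb E\big\|(\Sigma+uI)^{-1}\mathbb E(S-u^{-1/2}\Sigma G\mid V_u)\big\|^2du.\tag{S6}$$
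The integrand is the relative Fisher information, because the score of $V_u$ is $-u^{-1/2}\mathbb E(G\mid V_u)$.

The next proof reveals one row at a time, as in Bubeck & Ganguly (2018). It then subtracts a conditionally centred term, in the spirit of Bonis (2020).

**LEMMA 2.** *In the setting of Lemma 1, suppose that $n\kappa^2\le\tau^2$ and $\sum_{e\in E}\sigma_e^2\le1/2$. Then $\Delta(M-X_E)\le Cm\kappa^4n^3/\tau^2$.*

*Proof.* Put $v=\sum_{e\notin E}\sigma_e^2$ and $b=n\kappa^2$. Row $j$ consists of the entries with $i<j$. Given the first $j-1$ profiles, it is independent of the earlier rows. By the chain rule and convexity, it suffices to bound its expected conditional divergence from $\mathcal N\{0,(v+\tau^2)I\}$ by $Cmb^2/\tau^2$.

Conditionally, the row is $S+\tau G$ with $S=\sum_{e\notin E}\zeta_e$. The vectors $\zeta_e$ are independent and centred, with $\|\zeta_e\|^2\le b$. Let $\Sigma_j$ be the conditional covariance of $S$. Its mean is $vI$, and each entry is a sum of independent terms bounded by $\kappa^2$. Therefore
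$$\mathbb E\|\Sigma_j-vI\|_F^2\le mb^2,\qquad\mathbb E\|\Sigma_j\|_F^2\le n+mb^2.$$

For $u\ge\tau^2$, let $\Lambda_e=\exp\{-u^{-1/2}\langle\zeta_e,G\rangle-\|\zeta_e\|^2/(2u)\}$. For bounded $\varphi$, a Gaussian shift gives
$$\mathbb E\{\zeta_e\Lambda_e\varphi(V_u)\}=\mathbb E\{\zeta_e\varphi(V_u-\zeta_e)\}=0.$$
In (S6), with $\Sigma=vI$, we may therefore replace $S-u^{-1/2}vG$ by
$$\sum_e\zeta_e(1-\Lambda_e)-u^{-1/2}vG.$$

Given $G$, the summands are independent. Their fluctuation about the conditional mean has second moment at most
$$\sum_e\mathbb E\big[\|\zeta_e\|^2\{\exp(\|\zeta_e\|^2/u)-1\}\big]\le2mb^2/u.$$
The conditional mean is
$$u^{-1/2}(\Sigma_j-vI)G-\sum_e\mathbb E\{\zeta_e(\Lambda_e-1+u^{-1/2}\langle\zeta_e,G\rangle)\mid G\}.$$
Its first term has second moment $\|\Sigma_j-vI\|_F^2/u$. For the second term, take an independent copy $(\zeta'_e)$ and put $t_{ee'}=\langle\zeta_e,\zeta'_{e'}\rangle/u$, so that $|t_{ee'}|\le b/u\le1$. Its second moment is
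$$u\sum_{e,e'}\mathbb E\big[t_{ee'}\{\exp(t_{ee'})-1-t_{ee'}\}\big]\le b\|\Sigma_j\|_F^2/u^2 .$$

Now average over the earlier profiles, using $n\le mb$ and $b\le1$. The integrand in (S6) has expectation at most $Cmb^2(v+u)^{-2}(u^{-1}+u^{-2})$. Its integral is at most $Cmb^2/\tau^2$. ∎

Part (a) of the next lemma combines Stein kernels with de Bruijn's identity, following Nourdin et al. (2014) and Ledoux et al. (2015). Part (b) uses localized integration by parts; compare Bally & Caramellino (2014).

**LEMMA 3.** *Let $n\le p^{2/3}$ and $S_{ij}=p^{-1/2}\sum_ef_{e,ij}(B_{ie},B_{je})$, where there are at most $p$ terms and the $B_{ie}$ are independent uniforms. Suppose that $p^{-1}\sum_e\iint\tilde f_{e,ij}^2\ge c>0$ for every pair. Then $\Sigma=\operatorname{cov}(S)\succeq cI$, and the following hold uniformly.*

*(a) If the $f_{e,ij}$ and their Lipschitz constants are $\tilde O(1)$, then $\Delta(S+\tau G)=\tilde O(n^3/p)$ for $p^{-C}\le\tau\le1$.*

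*(b) If the $f_{e,ij}$ are regular with constant $\tilde O(1)$, there is a constant $C_0$ such that $S$ and $S+p^{-C_0}G$ are at total variation distance $o(1)$.*

*Proof.* Assume that all terms are centred. The degenerate part of $S$ is uncorrelated with its first-order part and has diagonal covariance at least $cI$. Thus $\Sigma\succeq cI$.

(a) Write
$$f_{e,ij}=\{f_{e,ij}-\mathbb E(f_{e,ij}\mid B_{je})\}+\mathbb E(f_{e,ij}\mid B_{je}).$$
The first term integrates to zero in $B_{ie}$, and the second in $B_{je}$. Their primitives in these variables vanish at both endpoints. Integration by parts therefore produces a random matrix $\Gamma$ with
$$\mathbb E\{S\varphi(S)\}=\mathbb E\{\Gamma\nabla\varphi(S)\}$$
for smooth $\varphi$.

The entry $\Gamma_{ij,kl}$ is zero unless the two pairs share a subject. Otherwise it is a sum over $e$ of independent terms. Each term is $p^{-1}$ times at most two products of a primitive and a first derivative, and so is $\tilde O(1/p)$. Linear choices of $\varphi$ give $\mathbb E\Gamma=\Sigma$. Hence $\mathbb E\|\Gamma-\Sigma\|_F^2=\tilde O(n^3/p)$.

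Gaussian integration by parts gives $\mathbb E(S\mid V_u)=u^{-1/2}\mathbb E(\Gamma G\mid V_u)$. The integrand in (S6) is thus at most $\mathbb E\|\Gamma-\Sigma\|_F^2/\{u(c+u)^2\}$. Integration proves (a).

(b) Let $\mathcal J$ be the Jacobian of $B\mapsto S$. Let $\mathcal J_i$ be the Jacobian of $(S_{ij})_{j\ne i}$ in the variables of subject $i$. The Poincaré inequality on the cube and orthogonality of the degenerate parts give
$$\mathbb E\|\mathcal J_i^{\top}w\|^2\ge\mathbb E\operatorname{var}\Big(\sum_jw_jS_{ij}\,\Big|\,\text{subjects other than }i\Big)\ge c\|w\|^2.$$
The matrix $\mathcal J_i\mathcal J_i^\top$ is a sum over $e$ of independent positive semidefinite matrices of norm at most $b=\tilde O(n/p)$. For such a sum, the matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbb P\{\lambda_{\min}(\mathcal J_i\mathcal J_i^\top)\le c/2\}\le n\exp\{-c/(8b)\}.$$
Every array $w$ satisfies $\|\mathcal J^\top w\|^2=\sum_i\|\mathcal J_i^\top w_{i\cdot}\|^2$. By a union bound, $\mathcal J\mathcal J^\top\succeq cI$ with probability tending to one.

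Let $\mathcal H$ be the union of the faces of the cube and the hyperplanes arising from the exceptional lines. It has at most $p^3$ members. Let $\psi$ equal zero on $[0,1]$, equal one on $[2,\infty)$, and be linear in between. Define
$$\chi=\psi\{p^5\operatorname{dist}(B,\mathcal H)\}\,\psi\{2\lambda_{\min}(\mathcal J\mathcal J^\top)/c\}.$$
Then $\mathbb E(1-\chi)=o(1)$.

For $x\in\mathbb R^N$, consider the vector field $\omega=\chi\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}x$. It vanishes near $\mathcal H$, and $\mathcal J$ has polynomially bounded derivatives elsewhere. Hence $\omega$ is Lipschitz, with $|\operatorname{div}\omega|\le p^C\|x\|$. Since $\mathcal J\omega=\chi x$, every smooth $\varphi$ with values in $[0,1]$ satisfies
$$\Big|\frac d{dt}\mathbb E\{\chi\varphi(S+tx)\}\Big|=|\mathbb E\{\varphi(S+tx)\operatorname{div}\omega\}|\le p^C\|x\|.$$
The total variation distance between $S$ and $S+x$ is therefore at most $\mathbb E(1-\chi)+p^C\|x\|$. Average over $x=p^{-C_0}G$ with $C_0=C+1$. ∎

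### S4. *Proofs of Theorems 1 and 2*

For Theorem 2, take $m=p$, so that $\kappa=\tilde O(p^{-1/2})$.

For Theorem 1, rescale $d$ so that $\mathbb E\tilde d^2=1$. Merge the features into $m=\lceil p/s\rceil$ blocks, all but at most one of size $s$. Then (2) holds for these blocks with $r=0$, and $\kappa=O(sp^{-1/2})$.

The conditions of Section S2 hold in both cases. Write $\tau_0=p^{-C_0}$ and $D_0=D+\tau_0G_0$.

*Step 1: row effects and the remainder.* Let $R$ be the array of values of $r$. For $p^{-C}\le\tau\le1$, put
$$M=X+\tfrac\tau2G_1,\qquad U=\Big(R+\tfrac\tau2G_2,\ \big\{g(Z^{(i)})+\tau(4n)^{-1/2}G_{3i}\big\}_{i\le n}\Big).$$
Add $M$, the first component of $U$, and the row effects formed from its second component. The result is $D$ plus independent Gaussian noise with covariance at most $\tau^2I$. Thus $D+\tau G$ can be simulated from $(M,U)$.

Since $M\perp U\mid\boldsymbol Z$, the Gaussian maximum-entropy bound gives
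$$I(\boldsymbol Z_E;U\mid M)\le I(\boldsymbol Z;U)\le2N\rho^2/\tau^2+\tilde O(n).$$
Lemma 1 and (S5) now yield
$$I(\boldsymbol Y;D+\tau G\mid\boldsymbol Z_{<e})\le I(\boldsymbol Y;M,U\mid\boldsymbol Z_{<e})\le\frac{N\eta_0^2}{2(1-2K/J)}+\delta'_e.\tag{S7}$$
The numbers $\delta'_e\ge0$ do not depend on the outcome model, and
$$\frac1m\sum_e\delta_e'\le Cm\kappa^6n^3+\frac Jm\Big\{\max_E\Delta(M-X_E)+\frac{2N\rho^2}{\tau^2}+\tilde O(n)\Big\}.\tag{S8}$$

*Step 2: the information bound for Theorem 1.* Take $\tau=\tau_0$ and $J=\lceil\log p\rceil$. Apply Lemma 3(a) to the individual features outside $E$, with the Lipschitz kernel $\tilde f$. Then (S8) is
$$\tilde O(s^5n^3/p^2+sn/p)=o(1).$$
Some block of size $s$ therefore has $\delta'_e=o(1)$. By symmetry of the features, we may assume that this block drives the outcome. Here $\eta_0=\eta$, so
$$\limsup I(\boldsymbol Y;D_0)\le\lambda^2/2.\tag{S9}$$

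Apply Lemma 3(b) conditionally on $\boldsymbol Y$ and the driving features. Under each hypothesis, $(D,\boldsymbol Y)$ and $(D_0,\boldsymbol Y)$ are at total variation distance $o(1)$.

*Step 3: the information bound for Theorem 2.* In case (i), use the given $\tau$. In case (ii), take $\tau=\max(p^{-1/5},\rho^{1/2})$. Lemma 2 gives $\Delta(M-X_E)=\tilde O(p^{9/10})$ uniformly over $|E|\le p/(2K)$. The expression in braces in (S8) is thus $o(p)$. If $J\to\infty$ slowly enough, (S8) tends to zero.

Case (ii) needs one more comparison. Put $D_1=D_0+\tau G$, which also satisfies the bound (S7). Since $D_1$ is a noisy version of $D_0$ and $h(D_1)\ge h(D_0)$,
$$\begin{aligned}I(\boldsymbol Z_E;D_0\mid D_1)&=I(\boldsymbol Z_E;D_0)-I(\boldsymbol Z_E;D_1)\\&\le h(D_1\mid\boldsymbol Z_E)-h(D_0\mid\boldsymbol Z_E)\\&=I(G;D_1\mid\boldsymbol Z_E)\le I(G;D_1\mid\boldsymbol Z_E,\boldsymbol W),\end{aligned}$$
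where $\boldsymbol W$ collects the values of $W$ for all subjects.

With probability at least $1-n^2p^{-3}$, all pairs of subjects satisfy the regularity condition for (4). For each pair, at least $p/(2K)$ of the nondegenerate terms lie outside $E$. Lemma 3(a) then applies conditionally, with $c=1/(2K^2)$. On this event the conditional information is at most
$$\frac12\log\frac{\det\{\Sigma+(\tau_0^2+\tau^2)I\}}{\det(\Sigma+\tau_0^2I)}+\tilde O(n^3/p)\le\frac{N\tau^2}{2c}+\tilde O(n^3/p)=o(p).$$
Off this event it is at most $I(G;\tau_0G_0+\tau G)=\tilde O(n^2)$. Hence $I(\boldsymbol Z_E;D_0\mid D_1)=o(p)$ uniformly.

Apply (S5) with $V=D_1$ and $U=D_0$, slowing the growth of $J$ if necessary. The final bound in (S7) then holds for $D_0$, with enlarged errors $\delta_e'$ whose average still tends to zero. Conditionally on $(\boldsymbol W,\boldsymbol Z_e,\boldsymbol Y)$, Lemma 3(b) again makes $D$ and $D_0$ asymptotically indistinguishable.

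In either case, Markov's inequality lets us discard $o(p)$ blocks so that $\delta_e'\to0$ uniformly over the rest. The variables $r_e=\mathbb E(r\mid Z_e,Z_e')$ are orthogonal projections of $r$ onto mutually orthogonal spaces, so $\sum_e\mathbb Er_e^2\le\rho^2$. Discard also the at most $\rho p$ blocks with $\mathbb Er_e^2>\rho/p$. For the remaining blocks,
$$\mathbb E\|\boldsymbol\mu-\boldsymbol\mu_0\|^2\le N\rho/p\to0.\tag{S10}$$
Since $\mathbb E\tilde d^2\to1$, it follows that $N\eta_0^2\to\lambda^2$. This proves (S9) in case (ii), and the same bound for $D+\tau G$ in case (i).

From now on, let $V$ be the noisy matrix for which (S9) has been proved. If $\lambda=0$, Pinsker's inequality finishes the proof. Assume that $\lambda>0$, which forces $n\to\infty$.

*Step 4: the limit of the statistic.* The entries of $\boldsymbol\mu_0$ are centred and uncorrelated, and $I-\Pi$ has rank $n$. Entries indexed by disjoint pairs are independent. Consequently
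$$\mathbb E\|(I-\Pi)\boldsymbol\mu_0\|^2=n\eta_0^2\to0,\qquad\operatorname{var}\|\boldsymbol\mu_0\|^2\le2nN\kappa^2\eta_0^2\to0.$$
Together with (S10), these give $\langle a,\boldsymbol\mu_0\rangle\to\lambda$ in probability.

The vector $a$ is orthogonal to row effects, so
$$\langle a,D\rangle=\langle a,X-X_e\rangle+\langle a,X_e\rangle+\langle a,R\rangle.$$
Condition on $\boldsymbol Y$. Under either hypothesis, the first term is a sum of at most $p$ independent centred variables, using the unmerged features in Theorem 1. Their variances sum to $1-o(1)$. By (S2), each has third absolute moment $\tilde O(p^{-3/2})$. Lyapunov's theorem gives a standard normal limit.

The second term has conditional variance $O(n\kappa^2)$ by the Efron–Stein inequality. Its conditional mean is zero under $\mathbb P_0$ and $\langle a,\boldsymbol\mu_0\rangle$ under $\mathbb P_1$.

Under $\mathbb P_0$, the third term has second moment at most $\rho^2$. Thus $\langle a,R+\tau G_2/2\rangle\to0$ in $\mathbb P_0$-probability. This variable is a function of $(U,\boldsymbol Y)$, and $I(\boldsymbol Y;U)$ is bounded by (S7). Bounded divergence implies contiguity, so the third term also vanishes under $\mathbb P_1$.

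Hence both $\langle a,D\rangle$ and $\langle a,V\rangle$ converge to $\mathcal N(0,1)$ under $\mathbb P_0$ and to $\mathcal N(\lambda,1)$ under $\mathbb P_1$.

*Step 5: no other test does better.* Let $\phi\in\{0,1\}$ be the decision of any randomized test based on $(V,\boldsymbol Y)$ with asymptotic level at most $\alpha$. Every subsequence has a further subsequence along which the laws of $(\langle a,V\rangle,\phi)$ under the two hypotheses converge, say to $Q_0$ and $Q_1$.

Data processing, lower semicontinuity and (S9) give $\mathrm{KL}(Q_1\|Q_0)\le\lambda^2/2$. The first coordinates already have divergence $\lambda^2/2$. By the chain rule, the conditional law of the decision given the first coordinate is the same under $Q_0$ and $Q_1$.

The limiting decision is therefore a randomized test of $\mathcal N(0,1)$ against $\mathcal N(\lambda,1)$. By the Neyman–Pearson lemma, its power is at most $\Phi(\lambda-z_\alpha)$. For exact distances, the total variation bounds in Steps 2 and 3 transfer this conclusion to $D$.

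*Step 6: permutation calibration.* Let $a^\pi$ and $a^{\pi'}$ be the weights after two independent uniform permutations of the outcomes. The range of $\Pi$ is the irreducible representation of the symmetric group indexed by $(n-2,2)$, which has dimension $n(n-3)/2$. Schur orthogonality gives
$$\mathbb E\langle a^\pi,a^{\pi'}\rangle^2\le2/\{n(n-3)\}.$$
Applying Step 4 to linear combinations of these weights shows that, under $\mathbb P_0$, the two permuted statistics converge to independent standard normal variables.

By Hoeffding's criterion (Lehmann & Romano, 2005, Theorem 15.2.3), this joint convergence implies that the permutation critical value tends to $z_\alpha$ in $\mathbb P_0$-probability. The bound (S9) and the total variation comparisons give contiguity, so the same holds under $\mathbb P_1$. The power tends to $\Phi(\lambda-z_\alpha)$. ∎

### S5. *Proof of Theorem 3*

Let $\nu\in[p,Kp]$ be the number of leaves, and let $\bar A=\nu^{-1}\sum_vA_v$. Write $A_\ell$ for the total abundance below edge $\ell$, so that $\nu P_\ell=A_\ell/\bar A$. We rescale $d$ by a factor of order $\nu p^{-1/2}$, and enlarge $K$ when needed.

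*Verification of (4).* In each clade with at least two leaves, choose sibling leaves $u,v$ and put $B_e=A_u/(A_u+A_v)$. This variable is uniform. It is independent of $W_e$, which consists of $A_u+A_v$ and the other abundances in the clade. In a clade with one leaf, take $B_e$ to be an unused uniform variable.

Only the two sibling edges depend on $B_e$. Up to a factor bounded above and below,
$$f_e(b,b')=L_u|tb-t'b'|+L_v|t(1-b)-t'(1-b')|,\qquad t=(A_u+A_v)/\bar A.$$
With probability at least $1-p^{-3}$, we have $\bar A,\bar A'\in[1/2,2]$ and all $t,t'$ are $O(\log^2p)$. On the same event we may require that a fixed positive fraction of the clades have $t,t'\in[1/4,4]$.

For these clades, the mixed derivative of $f_e$ is a nonzero negative measure, so $\tilde f_e\ne0$. Compactness of the range of $(t,t',L_u,L_v)$ bounds $\iint\tilde f_e^2$ from below. Thus (4) holds regularly for every backbone.

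*Part (i).* The distances are polynomially bounded, so $I(\boldsymbol Z;D_0)=O(n^2\log p)=o(p)$. By (S1), $I(\boldsymbol Z_e;D_0)\to0$ uniformly outside $o(p)$ clades. Pinsker's inequality and Lemma 3(b) give the result.

*Part (ii).* It remains to verify (2) and (3). Let $\mathcal C$ be the set of edges within clades. Put
$$s_\ell=\operatorname{sign}(P_\ell-P_\ell'),\qquad s_\ell^0=\operatorname{sign}(A_\ell-A_\ell'),\qquad c_0=\nu^{-1}\sum_{\ell\in\mathcal C}L_\ell\mathbb E(s^0_\ell A_\ell).$$
For the unscaled distance, define
$$H=\nu d-\sum_{\ell\in\mathcal C}L_\ell|A_\ell-A'_\ell|+c_0\nu(\bar A+\bar A').$$
Write $v\prec\ell$ when leaf $v$ lies below edge $\ell$. Almost everywhere,
$$\frac{\partial H}{\partial A_v}=\frac1{\bar A}\sum_{\ell\notin\mathcal C}L_\ell s_\ell\{\mathbf I(v\prec\ell)-P_\ell\}+\sum_{\ell\in\mathcal C,\,v\prec\ell}L_\ell\Big(\frac{s_\ell}{\bar A}-s_\ell^0\Big)-\Big(\frac1{\nu\bar A^2}\sum_{\ell\in\mathcal C}L_\ell s_\ell A_\ell-c_0\Big).$$

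The first term is at most $2h_p/\bar A$ in absolute value. We have $1/\bar A\to1$ in every $L^q$. Each $A_\ell$ with $\ell\in\mathcal C$ is gamma distributed with shape at most $K$, so $\mathbb P(s_\ell\ne s_\ell^0)\to0$ uniformly. The second term therefore tends to zero in $L^2$. So does the third, by Minkowski's inequality and the law of large numbers over independent clades. These bounds are uniform in $v$, and they also hold for the primed variables.

Independent standard exponential variables satisfy $\operatorname{var}H\le4\mathbb E\|\nabla H\|^2$ (Bobkov & Ledoux, 1997). Hence $\operatorname{var}H=o(p)$.

In the sum $\sum_{\ell\in\mathcal C}L_\ell|A_\ell-A_\ell'|$, truncate every leaf abundance at $\log^2p$. This changes the sum by $o(1)$ in $L^2$. The doubly centred contribution of each clade is now $O(\log^2p)$ and has bounded variance. It is a sum of negative semidefinite kernels, whose pairwise $L^2$ inner products are nonnegative. Its variance is therefore at least that of one leaf edge, which is bounded below.

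The total variance $\sigma^2$ of these contributions is thus of order $p$. Divide $\nu d$ by $\sigma$ and take the clade contributions as the $k_e$. Absorb all first-order terms into $g$, and the doubly centred errors into $r$. Then (2) and (3) hold, and Theorem 2(ii) applies. ∎
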